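# *Zero* Error in Matrix Completion: The Optimal Phase Transition for Symmetric Haar Models with a Missing Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the completion of $X_{sol}=U\,\mathrm{diag}(\bar\sigma)U^T$, with $U$ Haar orthogonal and $\bar\sigma$ known and bounded, when a principal block of side $(1-\eta)n$ is missing. This is the model in which Capponi and Stojnic evaluate the worst case RMSE of nuclear norm minimization. We assume that the spectrum has a limit law whose atoms occur as repeated eigenvalues, and we find the phase transition over *all* estimators. It is an explicit function $\Gamma$ of the masses of the atoms alone. If $1-\eta<\Gamma$, the block is determined exactly, and an estimator (not shown to be efficient) remains consistent under vanishing adversarial noise. If $1-\eta>\Gamma$, every estimator has RMSE bounded away from zero, except with probability $e^{-n^2}$. The transition agrees with a count of parameters when the atoms are spread out, but not in general.

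## 1. Introduction

Matrix completion (MC) with a missing block models panels in which some units receive an irreversible treatment at a common time. Capponi and Stojnic [1] analyze nuclear norm minimization ($\ell_1^*$) for this pattern. Their matrices have Haar singular vectors, $\beta n$ dominant singular values, and a tail of small ones. They locate the worst case phase transition (PT) of $\ell_1^*$ at $\beta=\frac12-\sqrt{\eta-\eta^2}$. Below it, for equal left and right singular bases, they state a positive worst case root mean squared error (RMSE) and name the flat tail as the extremal spectrum [1, Theorem 3.5].

We ask how far another estimator can improve on this. In particular, we ask for which spectra a positive error is unavoidable.

*Main challenges:* (***i***) The mask is deterministic, and comparing the number of observations with the number of parameters can give the wrong answer. (***ii***) Uniqueness of the completion must be proved globally and must survive noise. (***iii***) Non-uniqueness does not by itself force a positive error. The data have infinite precision, so the posterior could concentrate on a tiny part of the set of completions.

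*Main contributions:* We work in the symmetric Haar model with a known spectrum satisfying assumption (A) of Section 2. Let $a_1\ge a_2\ge\dots$ be the masses of the atoms of the limiting spectral law, and set

$$
H_a(t)\triangleq\sum_j\big(a_j^2-(a_j-t)_+^2\big),\qquad
\boxed{\ \Gamma(a)\triangleq\inf_{t>0}\Big(t+\max\Big\{t,\ a_1,\ \frac{H_a(t)}{4t}\Big\}\Big).\ }\tag{1}
$$

If there are no atoms, then $a=0$ and $\Gamma=0$.

(***i***) For $1-\eta<\Gamma(a)$ we prove exact recovery, and consistency under vanishing noise. (***ii***) For $1-\eta>\Gamma(a)$ we prove a positive lower bound on the RMSE of every measurable estimator. (***iii***) As a consequence, the flat tail can be completed without error for $\beta<\eta$ and not for $\beta>\eta$. For an atomless spectral law, every missing block of linear size leaves a positive error.

### 1.1. Related prior work

Three lines of work are relevant.

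(***i***) *Missing blocks.* Error rates are studied in [3, 4, 5], with minimax lower bounds up to constants in [4]. The precise results of [1, 2] concern $\ell_1^*$. We know of no earlier PT over all estimators for a missing block and a general spectrum.

(***ii***) *Information-theoretic thresholds.* In compressed sensing the optimal threshold is the Rényi information dimension [6]. For matrices, [7] gives dimension-based guarantees under generic measurements. The Bayes-optimal error for a class of rotationally invariant priors under Gaussian-like measurements is found in [8]. These results do not cover a block mask.

(***iii***) *Geometry.* Infinitesimal uniqueness in our problem asks whether a quadric contains a generic arrangement of subspaces. Carlini, Catalisano and Geramita [9] solved that problem, and theirs is the closest mathematical antecedent. The function $H$ is the leading term of the count in their Lemma 2.3. Our Lemma 3.4(b) is a probabilistic version of their projection from an intersection. Transversality to isospectral manifolds is a standard tool in inverse eigenvalue problems [10]. Appendix A follows Jung's idea [12] of bounding covering numbers by the rank of linearized relations.

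*Key highlights:* The global uniqueness, its stability and the statistical lower bound are the new parts. None of them assumes low rank or a spectral gap.

## 2. Preliminaries of mathematical models

### 2.1. Choice of $X_{sol}$

Let $X_{sol}=U\,\mathrm{diag}(\bar\sigma)U^T$, with $U$ Haar on $O(n)$ and $\bar\sigma$ deterministic. We rescale so that $\bar\sigma\in[0,1]^n$, and write $\mathcal O$ for the set of symmetric matrices with spectrum $\bar\sigma$. Asymptotic statements use the following assumption.

**(A)** The empirical law of $\bar\sigma$ converges weakly to $\mu$. Each atom $\lambda_j$ of $\mu$, of mass $a_j$, occurs $a_jn+o(n)$ times in $\bar\sigma$.

For example, (A) holds when $\bar\sigma$ lists the quantiles of a fixed law.

### 2.2. Choice of $M$

Let $m=n-l$, with $l/n\to\eta\in(0,1)$. Let $J$ consist of the last $m$ columns of the identity. Put $Q=JJ^T$, and let $\mathcal J$ be its range. The data are
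$$Y=M\circ X_{sol}=X_{sol}-QX_{sol}Q.$$
An estimator is any measurable function of $Y$, and it may depend on $\bar\sigma$. We put $\mathbf{RMSE}\triangleq\|\hat X-X_{sol}\|_F/\sqrt n$. This agrees with the scaling in [1] up to a factor depending on $\beta$ and $\eta$.

We write $\|\cdot\|$ for the operator norm, and give $\mathrm{Sym}_d$, the symmetric $d\times d$ matrices, the Frobenius inner product. For a linear map $\Psi$, let $\mathrm{Jac}\,\Psi=\det(\Psi\Psi^*)^{1/2}$. Constants $C,c>0$ never depend on $n$ or on the small parameter $\delta$.

A *Gaussian matrix* $G$ has independent $N(0,1/n)$ entries and both sides at most $n$. For large $n$, the event $\|G\|\le3$ has probability at least $1/2$. It is independent of the polar factor of $G$, and hence of its column span. Finally, $\int e^{-\pi|x|^2}dx=1$ gives, in every dimension $k$,
$$\mathrm{vol}\{x\in\mathbb R^k:|x|\le\rho\sqrt n\}\le e^{\pi n^2}n^{-k/2}\rho^k.\tag{2}$$

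## 3. Mathematical analysis

**Theorem 3.1** (Optimal phase transition). *In the model of Section 2 the following hold.*

**(i)** *Let $d=(d_1\ge d_2\ge\dots)$ be the multiplicities in $\bar\sigma$. If $m<\Gamma(d)$, then almost surely $X_{sol}$ is the only $X\in\mathcal O$ with $M\circ X=Y$. Under (A), this applies for all large $n$ when $1-\eta<\Gamma(a)$.*

**(ii)** *Assume (A) and $1-\eta<\Gamma(a)$. Let $\delta_n\to0$, and let $\tilde Y$ be any data with $\|\tilde Y-Y\|_F\le\delta_n\sqrt n$. Then every minimizer of $\|M\circ X-\tilde Y\|_F$ over $\mathcal O$ has $\mathbf{RMSE}\to0$ in probability.*

**(iii)** *Assume (A) and $1-\eta>\Gamma(a)$. There is $\epsilon=\epsilon(\mu,\eta)>0$ such that, for all large $n$, every estimator satisfies*
$$\mathbb P(\mathbf{RMSE}\le\epsilon)\le e^{-n^2}.$$

We first record some properties of the threshold.

**Lemma 3.2.** *The function $\Gamma$ is homogeneous of degree one and nondecreasing in each coordinate, and $\Gamma(a)=\sup_q\Gamma(a_1,\dots,a_q)$. If $a_1\ge\sum_{j\ge2}a_j$, then $\Gamma(a)=a_1$. If $a_1\le\|a\|_2/2$, then $\Gamma(a)=\|a\|_2$.*

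*Proof.* Each summand of $H_a$ is nondecreasing in $a_j$, concave in $t$, and zero at $t=0$. So $\Gamma$ is monotone and $H_a(t)/t$ is nonincreasing. Homogeneity is immediate. With $s^2=\sum_{j>q}a_j^2$, replacing $t$ by $t+s$ gives $\Gamma(a)\le\Gamma(a_1,\dots,a_q)+2s$.

In the first special case $H_a(t)/4t\le\frac12\sum a_j\le a_1$, and we let $t\to0$. In the second, put $T=\|a\|_2/2$. The choice $t=T$ gives $2T$, and $t>T$ gives more. For $t<T$ we have $(a_j-t)_+\le a_j(1-t/T)$, whence $t+H_a(t)/4t\ge2T$. ∎

### 3.1. Operating below the phase transition

*Proof of Theorem 3.1(i).* By rotation invariance we may fix $X\in\mathcal O$ and take $\mathcal J$ uniformly random. Let $X'\in\mathcal O$, and let $Z=X'-X\neq0$ have range $R$ and rank $r$.

In this proof $\lambda_j$ runs over all distinct eigenvalues. Let $E_j,E_j'$ be the eigenspaces of $X,X'$, with projections $P_j,P'_j$. Since $X=X'$ on $\ker Z$, we can set
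$$K_j\triangleq E_j\cap\ker Z=E_j'\cap\ker Z,\qquad t_j\triangleq d_j-\dim K_j=\mathrm{rk}(ZP_j)=\mathrm{rk}(ZP_j').$$

*1) Possible ranks.* We use the Frobenius inequality $\mathrm{rk}(AB)+\mathrm{rk}(BC)\le\mathrm{rk}B+\mathrm{rk}(ABC)$. Applied to $P_jZP'_j=0$, it gives $2t_j\le r$.

Suppose that $R\subset\mathcal J$. Almost surely $\mathrm{rk}(P_1Q)=\min(d_1,m)$. The inequality applied to $P_1QZ$ then gives $\min(d_1,m)+r\le m+t_1$. Thus $t=r/2$ satisfies $d_1+t\le m$ and $2t\le m$. Since $m<\Gamma(d)$, it follows that
$$H_d(r/2)>2rm-r^2.\tag{3}$$

*2) Dimension of the alternatives.* Fix $r$ and $(t_j)$ with (3). Let $\mathcal V$ be the semialgebraic set of all $Z\in\mathcal O-X$ with these ranks. The matrices $Z$, $X+Z-\lambda_jI$ and $ZP_j$ have constant rank on $\mathcal V$. The derivative of a constant rank family maps its kernel into its range. So a tangent vector $D$ to a smooth piece of $\mathcal V$ satisfies
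$$DR^\perp\subset R,\qquad P_j'DP_j'=0,\qquad DK_j\subset ZE_j.$$

Put $K=\bigoplus K_j$ and $n_1=\dim K^\perp=\sum t_j$. Since $R\subset K^\perp$, we have $n_1\ge r$. The third condition leaves at most $\sum t_j(d_j-t_j)$ dimensions for $D|_K$.

If $D|_K=0$, then $D\in\mathrm{Sym}(K^\perp)$. It is orthogonal to both $\mathrm{Sym}(K^\perp\ominus R)$ and $\bigoplus_j\mathrm{Sym}(F_j)$, where $F_j=E_j'\ominus K_j$. These two spaces meet trivially, since a common element maps $F_j$ into $F_j\cap\ker Z=0$. Therefore
$$\dim\mathcal V\le\sum_jt_j(d_j-t_j)+rn_1-\binom r2-\sum_j\binom{t_j+1}2 .$$
Substituting $n_1=n-\sum(d_j-t_j)$ and using $\sum t_j\ge r$, we obtain
$$2\dim\mathcal V\le2rn-r^2-\sum_j\big(2(d_j-t_j)(r-t_j)+t_j^2\big).$$
The function $\theta\mapsto2(d-\theta)(r-\theta)+\theta^2$ decreases up to $(d+r)/3\ge\min(d,r/2)$. Hence
$$2(d-\theta)(r-\theta)+\theta^2\ge d^2-(d-r/2)_+^2\qquad\text{for }0\le\theta\le\min(d,r/2).\tag{4}$$
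Together with (3), this gives $\dim\mathcal V<r(n-m)$.

*3) Conclusion.* The subspaces $\mathcal J$ containing a given $R$ have codimension $r(n-m)$ in the Grassmannian. Those containing the range of some $Z\in\mathcal V$ therefore form a null set. There are finitely many choices of $r$ and $(t_j)$, so uniqueness follows.

Under (A), Lemma 3.2 gives $\liminf\Gamma(d)/n\ge\Gamma(a)$, which proves the last sentence of (i). ∎

Part (ii) is a quantitative form of this argument and is proved in Appendix A.

### 3.2. Operating above the phase transition

Let $\mathsf S(\bar\sigma,m,\rho)$ be the supremum over estimators of $\mathbb P(\|\hat X-X_{sol}\|_F\le\rho)$. It is nonincreasing in $m$.

We begin with spectra split into groups whose sizes $d_1\ge d_2\ge\dots$ sum to $n$ and satisfy, for a fixed $\kappa\in(0,1)$,
$$d_1+d_2\le m\le n,\qquad\sum_jd_j^2\le m^2-\kappa n^2.\tag{5}$$
Entries within a group need not be equal. Let $U_j$ consist of the columns of $U$ in group $j$, and define
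$$\Phi_U:\mathrm{Sym}_m\to\bigoplus_j\mathrm{Sym}_{d_j},\qquad\Phi_U(W)=(U_j^TJWJ^TU_j)_j .$$

**Lemma 3.3** (Determinant bound). *Under (5), for $n\ge n_0(\kappa)$ and $0<\delta<1$,*
$$\mathbb P(\mathrm{Jac}\,\Phi_U\le\delta)\le e^{Cn^2}\delta^{\kappa/8}.$$

The proof is in Appendix B. This bound is what prevents the posterior from concentrating.

**Proposition 1.** *Assume (5), and suppose that entries of $\bar\sigma$ in different groups differ by at least $g\in(0,1)$. For $n\ge n_0(\kappa)$ and $0<\epsilon<1$,*
$$\mathsf S(\bar\sigma,m,\epsilon\sqrt n)\le e^{Cn^2}\epsilon^{cn^2},$$
*where $C,c$ depend only on $\kappa,g$.*

*Proof.* Use the orthonormal coordinates $X_{aa},\sqrt2X_{ab}$ on $\mathrm{Sym}_n$, and assume without loss of generality that $\hat X$ is symmetric. Put
$$p=\sum_j\binom{d_j+1}2,\qquad N=\binom{m+1}2-p\ge\kappa n^2/3.$$
Let $\mathcal N=\{\sum_jU_j\Theta_jU_j^T:\Theta_j\in\mathrm{Sym}_{d_j}\}$. Then $\Phi_U^*$ reads off the hidden coordinates of an element of $\mathcal N$.

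By Cauchy–Binet, some $p$ hidden coordinates have determinant of modulus at least $2^{-n^2}\mathrm{Jac}\,\Phi_U$ on $\mathcal N$. Let $I$ index the other $N$ hidden coordinates. Complementary minors of an orthogonal matrix have equal modulus. So the map $X\mapsto(M\circ X,X_I)$ obeys the same bound on $\mathcal N^\perp$.

Consider the tangent directions $U\Omega$, with $\Omega$ antisymmetric and zero on the diagonal blocks. The differential of $U\mapsto X_{sol}$ maps them onto $\mathcal N^\perp$, with singular values $|\bar\sigma_a-\bar\sigma_b|\ge g$. Hence $U\mapsto(Y,X_I)$ has Jacobian at least $(g/2)^{n^2}\mathrm{Jac}\,\Phi_U$.

When this is nonzero, the kernel of the differential has dimension $p-n$. Cauchy–Binet on that kernel gives a set $I'$ of $p-n$ entries of $U$ such that
$$\Xi_{I,I'}:O(n)\to\mathbb R^{\binom n2},\qquad U\mapsto(Y,X_I,U_{I'})$$
has Jacobian at least $(g/4)^{n^2}\mathrm{Jac}\,\Phi_U$ at $U$. There are at most $4^{n^2}$ pairs $(I,I')$.

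A fiber of $\Xi_{I,I'}$ is defined by $n^2$ equations of degree at most two in the $n^2$ entries of $U$. By Bézout's theorem it has at most $2^{n^2}$ nondegenerate points. On the event $\mathbf{RMSE}\le\epsilon$ we have
$$\|Y\|_F\le\sqrt n,\qquad|X_I-\hat X(Y)_I|\le\epsilon\sqrt n,\qquad|U_{I'}|\le\sqrt n.$$
By Fubini and (2), these inequalities define a set of volume at most $e^{3\pi n^2}n^{-\binom n2/2}\epsilon^N$. On the other hand,
$$\mathrm{vol}\,O(n)\ge\prod_{i\le n}\mathrm{vol}\,S^{i-1}\ge n^{-\binom n2/2}.$$
The area formula, summed over $(I,I')$, therefore gives
$$\mathbb P(\mathbf{RMSE}\le\epsilon,\ \mathrm{Jac}\,\Phi_U>\delta)\le e^{Cn^2}\epsilon^N/\delta.$$
Take $\delta=\epsilon^{N/2}$ and add the bound of Lemma 3.3. ∎

To reach (5) from a general spectrum, we give the estimator side information.

**Lemma 3.4** (Two reductions).

*(a) If $\bar\sigma'$ is obtained by deleting $z<m$ entries, then $\mathsf S(\bar\sigma,m,\rho)\le\mathsf S(\bar\sigma',m-z,\rho)$.*

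*(b) Suppose two distinct eigenvalues have multiplicities $d_1,d_2<m$, with $z=d_1+d_2-m>0$. If $\bar\sigma'$ is obtained by deleting $z$ copies of each, then $\mathsf S(\bar\sigma,m,\rho)\le2^{nz}\,\mathsf S(\bar\sigma',m-z,\rho)$.*

*Proof.* Write $X=X_{sol}$. Observing $Y$ is equivalent to observing $X|_{\mathcal J^\perp}$. Suppose that side information determines an invariant subspace $V$ and $X|_V$, and that $X|_{V^\perp}$ is conditionally rotation invariant with spectrum $\bar\sigma'$. Then $Y$ is determined by the side information and by the action of $X$ on $V^\perp\ominus(\mathcal J\cap V^\perp)$. If $\dim(\mathcal J\cap V^\perp)\ge m-z$, the conditional success probability is thus at most $\mathsf S(\bar\sigma',m-z,\rho)$. For (a), we reveal the $z$ deleted columns of $U$.

For (b), let $F=E_1\oplus E_2$ and $\mathcal Z=F\cap\mathcal J^\perp$. Almost surely $\dim\mathcal Z=z$. We claim that, given $\mathcal Z$, the law of $F$ has density at most $2^{nz}$ with respect to the uniform law on subspaces containing $\mathcal Z$.

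This is a computation of Blaschke–Petkantschin type. Realize $F^\perp$ as the column span of an $n\times f$ Gaussian matrix, where $f=l-z$. The columns of its top $l\times f$ block span $\mathcal J^\perp\ominus\mathcal Z$. Given this span, the Wishart density shows that the block is an $f\times f$ Gaussian matrix tilted by $|\det|^z$.

Passing to the polar factor, the span $F^\perp\subset\mathcal Z^\perp$ has density $\Delta^z/\mathbb E\Delta^z$. Here $\Delta\le1$ is the modulus of the top $f\times f$ minor of an orthonormal basis, and $\mathbb E$ refers to the uniform law. Cauchy–Binet and symmetry give $\mathbb E\Delta^2=\binom{n-z}f^{-1}$. So $\mathbb E\Delta^z\ge(\mathbb E\Delta)^z\ge(\mathbb E\Delta^2)^z\ge2^{-nz}$, as claimed.

At a cost of $2^{nz}$, replace the conditional law of $F$ by the uniform one, keeping the law of $X$ given $F$. The law of $X$ is now invariant under rotations fixing $\mathcal Z$ pointwise. Reveal $\mathcal Z$ and $X|_{\mathcal Z}$. They determine
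$$V=\mathcal Z+X\mathcal Z=P_1\mathcal Z\oplus P_2\mathcal Z$$
and $X|_V$. Since $z<d_1,d_2$, both summands almost surely have dimension $z$. The conditional law of $X|_{V^\perp}$ is invariant under $O(V^\perp)$. Finally, $\mathcal Z\perp\mathcal J$, so $\mathcal J\cap V^\perp=\mathcal J\cap(X\mathcal Z)^\perp$ has dimension at least $m-z$. ∎

*Proof of Theorem 3.1(iii).* Put $\gamma=1-\eta$. By (1), there are $t_0>0$ and $\kappa\in(0,1)$ with
$$\max(2t_0,\ a_1+t_0)\le\gamma-2\kappa,\qquad H_a(t_0)\le4t_0(\gamma-t_0)-2\kappa.$$

*1) Separating the groups.* Let $\zeta=\kappa/10$. Choose finitely many disjoint compact sets of total $\mu$-mass greater than $1-\zeta$. Each is either a single atom, or an interval of mass less than $\zeta$ whose endpoints are not atoms. Their mutual distances are at least some $g>0$.

Delete the entries of $\bar\sigma$ outside these sets using Lemma 3.4(a), and group the rest by the set containing them. For large $n$ we delete at most $\zeta n$ entries, and every group of size greater than $\zeta n$ is constant. From now on $m$ and $d_j$ denote current values, while $n$ remains the original dimension.

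Put $f(t)=H_d(t)-4t(m-t)$ and $T=\min(m/2,\ m-\max_jd_j)$. The interval groups contribute at most $\zeta n^2$ to $H_d$. By (A), for large $n$ we have $t_0n\le T$ and $f(t_0n)\le-\kappa n^2$.

Let $t$ minimize the $C^1$ function $f$ on $[0,T]$. Then $t\ge\kappa n/4>\zeta n$ and $f'(t)\le0$. With $x_j=(d_j-t)_+$ and $L=m-2t$, we obtain
$$0\le x_j\le L,\qquad\sum_jx_j\le2L,\qquad f(t)=\sum_jd_j^2-m^2+L^2-\sum_jx_j^2\le-\kappa n^2.\tag{6}$$

*2) Removing large pairs.* Suppose $z=d_i+d_j-m>0$ for some $i\ne j$. Both sizes are at most $m-t$, so both exceed $t$. These groups are therefore constant, and $z=x_i+x_j-L$. Apply Lemma 3.4(b), keeping $t$ fixed.

This lowers each of $x_i,x_j,L$ by $z$ and leaves them nonnegative. Every other $x_k$ is at most $2L-x_i-x_j=L-z$. Both $H_d(t)$ and $4t(m-t)$ drop by $4zt$. So (6) is preserved. We repeat until no such pair remains. The values of $z$ sum to at most $n$, so the total cost is at most $2^{n^2}$.

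*3) Conclusion.* Now $x_i+x_j\le L$ for all $i\ne j$. Let $x_1$ be the largest. If $x_1\le L/2$, then $\sum x_j^2\le L^2$. Otherwise
$$\sum_jx_j^2\le x_1^2+(L-x_1)(2L-x_1)=L^2-(2x_1-L)(L-x_1)\le L^2.$$
By (6), the reduced problem satisfies (5), and its dimension lies in $[\sqrt\kappa\,n,\,n]$. Proposition 1 bounds the original success probability by $e^{Cn^2}(\epsilon\kappa^{-1/4})^{c\kappa n^2}$. This is at most $e^{-n^2}$ for small $\epsilon$. ∎

### 3.3. Interpretation of the results

The orbit $\mathcal O$ has dimension $(1-\|a\|_2^2+o(1))n^2/2$. The factor $1-\|a\|_2^2$ is Voiculescu's free entropy dimension of $\mu$ [11]. Comparing it with the observed fraction $1-(1-\eta)^2$ predicts a transition at $1-\eta=\|a\|_2$. Lemma 3.2 confirms this when $a_1\le\|a\|_2/2$. Section 4 shows that the prediction can fail otherwise.

Consistency does not require exactly repeated eigenvalues. Any spectrum in $[0,1]$ with limit law $\mu$ is, after sorting, within $o(\sqrt n)$ in Euclidean norm of the quantiles of $\mu$. Part (ii) treats the difference as noise, so the estimator needs to know only $\mu$.

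For one large atom there is a closed form. It is the classical Nyström identity applied after a spectral shift, a device also used in [13].

**Proposition 2.** *Write $X_{sol}=\begin{bmatrix}A&B\\B^T&D\end{bmatrix}$, with $D$ missing. If $\lambda$ has multiplicity $d\ge m$, then almost surely $D=\lambda I+B^T(A-\lambda I)^+B$.*

*Proof.* Write $X_{sol}-\lambda I=V\Sigma V^T$, with $\Sigma$ invertible of size $n-d\le l$. The top $l$ rows $V_1$ of $V$ almost surely have full column rank. Then $V_1^T(V_1\Sigma V_1^T)^+V_1=\Sigma^{-1}$, and substitution gives the formula. ∎

## 4. Numerical values

Suppose the dominant part of the spectrum is atomless with mass $\beta$, and the tail takes $q$ values equally often. Lemma 3.2 evaluates $\Gamma$ for $q\ne3$. For three atoms of mass $b$, the objective in (1) is at least $3b/2$ and tends to $3b/2$ as $t\to0$. The entries below come from these formulas, not from simulations.

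| Tail | Parameter count $\lVert a\rVert_2$ | Threshold $\Gamma(a)$ | Critical $\beta$ at $\eta=0.9$ |
|---|---|---|---|
| flat ($q=1$) | $1-\beta$ | $1-\beta$ | $0.9$ |
| $q=2$ | $(1-\beta)/\sqrt2$ | $(1-\beta)/2$ | $0.8$ |
| $q=3$ | $(1-\beta)/\sqrt3$ | $(1-\beta)/2$ | $0.8$ |
| $q\ge4$ | $(1-\beta)/\sqrt q$ | $(1-\beta)/\sqrt q$ | $(1-\sqrt q/10)_+$ |
| atomless | $0$ | $0$ | positive error for all $\beta$ |

For comparison, the worst case PT of $\ell_1^*$ at $\eta=0.9$ is $\beta=0.2$. For the flat tail and $0.05\le\beta\le0.2$, [1] reports scaled errors between about $3.4$ and $5$. Proposition 2 has zero error on those instances.

## 5. Conclusion

In the symmetric Haar model with a known spectrum satisfying (A), the residual error can be removed when $1-\eta<\Gamma(a)$, and no estimator removes it when $1-\eta>\Gamma(a)$. The locations of the eigenvalues play no part in this dichotomy.

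We have not treated the boundary case or independent left and right bases. We have also not computed the optimal error above the transition, or a rate in part (ii). Whether a polynomial-time estimator reaches $\Gamma$ beyond the range of Proposition 2 is left open.

## Appendix A. Proof of Theorem 3.1(ii)

Put $\gamma=1-\eta$, and choose $q$ with $\gamma<\Gamma(a_1,\dots,a_q)$. In this appendix $j\le q$, and $H$ is formed from these $q$ atoms. Again we fix $X$ and randomize $Q$.

Fix $\epsilon>0$. Call $Z=X'-X$, with $X'\in\mathcal O$, *bad* if
$$\|Z-QZQ\|_F\le2\delta_n\sqrt n\qquad\text{and}\qquad\|Z\|_F\ge\epsilon\sqrt n.$$
It suffices to show that a bad $Z$ exists with probability tending to zero.

*1) Compactness.* By asymptotic freeness, the spectral law of $P_1QP_1$ converges in probability to a law with mass $\min(a_1,\gamma)$ outside zero (see [1, Lemma 3.2]). Restrict $Q$ to events of probability tending to one on which this convergence is uniform.

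The *law* of $(X,X',Q,(P_j),(P'_j))$ is the list of normalized traces of all words in these matrices. Laws lie in a compact metrizable space. The limit points, as $n\to\infty$, of laws of bad tuples form a compact set. By a finite subcover, it suffices to find for each limit point a neighborhood that contains the law of a bad tuple with probability tending to zero.

Realize such a limit point as $(x,x',e,(p_j),(p_j'))$ in a von Neumann algebra with a faithful normal tracial state $\tau$. Then $z=x'-x=eze\ne0$. Both $x$ and $x'$ have law $\mu$. By (A), $p_j$ and $p_j'$ are the kernel projections of $x-\lambda_j$ and $x'-\lambda_j$.

*2) The count in the limit.* Define rank as the trace of the support projection. It satisfies the Frobenius inequality. Let $s$ be the support of $z$, and $\ell_j$ the range projection of $zp_j$. Put
$$r=\tau(s)>0,\qquad k_j=p_j\wedge s^\perp=p_j'\wedge s^\perp,\qquad t_j=\tau(\ell_j)=a_j-\tau(k_j).$$
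Step 1 of the proof of (i) applies unchanged. It gives $2t_j\le r$ and
$$\omega\triangleq2r-r^2-H(r/2)<2r\eta.\tag{7}$$
Consider the positive operator
$$\mathcal A=s^\perp\otimes s^\perp+\sum_j\big(p_j'\otimes p'_j+\ell_j^\perp\otimes k_j+k_j\otimes\ell_j^\perp\big).$$
Put $h=1-\sum k_j$ and $f_j=p'_j-k_j$. The support of $\mathcal A$ dominates the three projections
$$\sum_j\ell_j^\perp\otimes k_j,\qquad\sum_jk_j\otimes(h-\ell_j),\qquad\big((h-s)\otimes(h-s)\big)\vee\sum_jf_j\otimes f_j.$$
They lie under the mutually orthogonal projections $1\otimes h^\perp$, $h^\perp\otimes h$ and $h\otimes h$.

The two terms of the join have zero meet. Indeed, if $\xi$ lies in both ranges, then each $(1\otimes f_j)\xi$ lies in the range of $(f_j\wedge s^\perp)\otimes1=0$. Adding traces and using (4), the kernel of $\mathcal A$ has trace at most
$$2\sum_jt_j(a_j-t_j)+2r\tau(h)-r^2-\sum_jt_j^2\le\omega.$$

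*3) Back to matrices.* Let $S$ project onto the top $\lfloor rn\rfloor$ singular vectors of $Z$. Let $L_j$ and $P_j-\Pi_j$ project onto the top $\min(\lfloor t_jn\rfloor,\dim E_j)$ left and right singular vectors of $Z|_{E_j}$. Define a positive operator on $\mathrm{Sym}_n$ by
$$\mathcal A_Z(D)=S^\perp DS^\perp+\sum_j\big(P_j'DP_j'+L_j^\perp D\Pi_j+\Pi_jDL_j^\perp\big).$$
Along any sequence of tuples converging to our limit law, $S,L_j,\Pi_j$ converge jointly with the tuple to $s,\ell_j,k_j$. The reason is that the spectral theorem approximates each of them, in normalized Frobenius norm, by a fixed polynomial in the tuple.

A map $D\mapsto\sum_iA_iDB_i$ with bounded coefficients that preserves $\mathrm{Sym}_n$ has trace $\frac12\sum_i\mathrm{tr}A_i\,\mathrm{tr}B_i+O(n)$ there. Applying this to powers of $\mathcal A_Z$ shows that its spectral law converges to that of $\mathcal A$.

Consequently, for each $\zeta\in(0,r)$ there is $c\in(0,1)$ with the following property. For every $\delta\in(0,c/4)$ there is a neighborhood of the limit law in which, for large $n$:

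* **(a)** $\mathcal A_Z$ has at most $(\omega/2+\zeta)n^2$ eigenvalues below $c^2$.
* **(b)** Each of $A(Z)=Z,\ ZP_j,\ X+Z-\lambda_jI$ has at least $(\rho-\zeta)n$ singular values above $c$ and at most $(\rho+\zeta)n$ above $\delta$. Here $\rho=r,\ t_j,\ 1-a_j$, respectively.

Let $\mathcal V$ be the set of $Z\in\mathcal O-X$ satisfying (a) and (b). It does not depend on $Q$.

*4) Covering $\mathcal V$.* Below, $C_0$ depends only on $q$, and $C$ on $q$ and $c$. Cover $\mathcal V$ by $C^{n^2}$ operator norm balls with centers $Z_0\in\mathcal V$ and a small radius $\rho_0=\rho_0(q,c)\le c/4$.

Within one ball, write each $A(Z)$ in $2\times2$ blocks with respect to the top $\lceil(\rho-\zeta)_+n\rceil$ singular vectors of $A(Z_0)$. Then $\|A_{11}^{-1}\|\le2/c$ and $\|A_{12}\|,\|A_{21}\|\le\rho_0$. By (b), the Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is within $C\delta$, in operator norm, of a bounded matrix of rank at most $2\zeta n$. Such matrices have a $\delta$-net of size $(C/\delta)^{4\zeta n^2}$.

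Let $\mathcal T$ be the span of the eigenvectors of $\mathcal A_{Z_0}$ counted in (a). Classify the elements of $\mathcal V$ in the ball by the net points of their $2q+1$ Schur complements, and by their projection onto $\mathcal T$ to Frobenius precision $\delta\sqrt n$.

If $Z_1,Z_2$ are in one class and $D=Z_1-Z_2$, then for each $A$,
$$\|A_{22}(Z_1)-A_{22}(Z_2)\|_F\le C\delta\sqrt n+5(\rho_0/c)\|D\|_F.$$
The matrices $S^\perp DS^\perp$, $L_j^\perp D\Pi_j$ and $P_j'DP_j'$, formed at $Z_0$, are compressions of these differences. Hence
$$c\,\mathrm{dist}(D,\mathcal T)\le\langle D,\mathcal A_{Z_0}D\rangle^{1/2}\le C\delta\sqrt n+C_0(\rho_0/c)\|D\|_F.$$
For $\rho_0\le c^2/(2C_0)$ this forces $\|D\|_F\le C\delta\sqrt n$. So $\mathcal V$ is covered by $C^{n^2}\delta^{-(\omega/2+C_0\zeta)n^2}$ Frobenius balls of radius $C\delta\sqrt n$ with centers in $\mathcal V$.

*5) Union bound.* Suppose the ball around $Z_1$ contains a bad matrix. Let $V$ consist of the top $p=\lceil(r-\zeta)n\rceil$ singular vectors of $Z_1$. By (b), for large $n$ we have $\|(I-Q)V\|_F\le C\delta\sqrt n$.

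Realize $\mathcal J^\perp$ as the column span of an $n\times l$ Gaussian matrix $G$. On the independent event $\|G\|\le3$, we get $\|G^TV\|_F\le3C\delta\sqrt n$. The matrix $G^TV$ is Gaussian, so by (2) this has probability at most $C^{n^2}\delta^{lp}$.

Summing over the balls gives $C^{n^2}\delta^{(r\eta-\omega/2-C_0\zeta-o(1))n^2}$. By (7), the exponent is positive for small $\zeta$. Fix such a $\zeta$, which fixes $c$ and $C$, and then take $\delta$ small. The bound tends to zero. ∎

## Appendix B. Proof of Lemma 3.3

A *GOE matrix* here has density proportional to $e^{-n\|W\|_F^2/2}$. By Mehta's integral, in size $d\le n$ its eigenvalues have density $c_d\prod_{a<b}|w_a-w_b|\,e^{-n|w|^2/2}$, where
$$c_d\le\prod_{a\le d}\frac{n^{a/2}}{(a/2)!}\le e^{nd}.$$
Put $\mathsf L=\log(e/\delta)$. For symmetric $W$ with eigenvalues $|w_1|\ge|w_2|\ge\dots$, put
$$u_i=\min(1,\max(|w_i|,\delta)),\qquad\psi_d(W)=\prod_{a\le d}\prod_{i\le2a}u_i^{-1/2}.$$

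### B.1. One group

Let $W\in\mathrm{Sym}_k$ with $2d\le k\le n$, and let $G$ be a $k\times d$ Gaussian matrix. We claim that
$$\varrho_d(W)\triangleq\delta^{-\binom{d+1}2}\,\mathbb E_G\,e^{-n\|G^TWG\|_F^2/(2\delta^2)}\le e^{Cnd}\,\mathsf L^d\,\psi_d(W).\tag{8}$$
Write the exponential as a Fourier integral over $\Theta\in\mathrm{Sym}_d$, average over $G$, and diagonalize $\Theta$. This gives
$$\varrho_d(W)\le c_d\int_{\mathbb R^d}\prod_{a<b}|\theta_a-\theta_b|\ e^{-n\delta^2|\theta|^2/2}\prod_{a,i}(1+4\theta_a^2w_i^2)^{-1/4}\,d\theta.$$
Order $|\theta_1|\le\dots\le|\theta_d|$, and bound the Vandermonde product by $\prod_a(2|\theta_a|)^{a-1}$. For $\theta_a$, keep only the factors with $i\le2a$. We have $1+\theta^2u_i^2\le(1+\theta^2w_i^2)e^{\theta^2\delta^2}$ and $2a\le n$. So the integral over $\theta_a$ is at most
$$\prod_{i\le2a}u_i^{-1/2}\int_{\mathbb R}\min(1,|\theta|^{-1})\,e^{-\delta^2\theta^2/4}d\theta\le C\,\mathsf L\prod_{i\le2a}u_i^{-1/2}.$$
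This proves (8).

### B.2. Reduction to a GOE integral

Let $G=(G_j)$ be an $m\times n$ Gaussian matrix split by groups, and put $\Phi_G(W)=(G_j^TWG_j)_j$. We may take $J^TU=(GG^T)^{-1/2}G$. On the independent event $\|G\|\le3$, we have $\Phi_G\Phi_G^*\preceq81\,\Phi_U\Phi_U^*$. It therefore suffices to prove
$$\mathbb P(\mathrm{Jac}\,\Phi_G\le\delta,\ \|G\|\le3)\le e^{Cn^2}\delta^{\kappa/8}.\tag{9}$$

We use the following identity. Let $\Psi$ be a linear map into a space of dimension $p$, and let $W$ be Gaussian on its domain with covariance $I/n$. Then
$$\det(\Psi\Psi^*+\delta^2I)^{-1/2}=\delta^{-p}\,\mathbb E_W\,e^{-n\|\Psi W\|^2/(2\delta^2)}.\tag{10}$$
Its advantage is that the groups become independent once $W$ is fixed.

In each of two cases we define a map $\Psi$ and integers $m',\nu,d_j'$ for which
$$\mathbb E\det(\Psi\Psi^*+\delta^2I)^{-1/2}\le e^{Cn^2}\mathsf L^n\ \mathbb E\Big[e^{n\|W\|_F^2/8}\prod_{i\le m'}u_i^{\nu/2}\prod_j\psi_{d'_j}(W)\Big],\tag{11}$$
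where $W$ is GOE of size $m'$.

*Case 1: $2d_1\le m$.* Take $\Psi=\Phi_G$, $m'=m$, $\nu=0$ and $d_j'=d_j$. Then (11) follows from (10), Fubini and (8).

*Case 2: $2d_1>m$.* Put $b=m-d_1$. By (5), $b\ge d_2$ and $b\ge\kappa n/2$. Take $m'=2b$, $\nu=d_1-b$, $d_1'=b$, and $d_j'=d_j$ for $j\ge2$.

Rotate so that the columns of $G_1$ span the first $d_1$ coordinates. Let $\Psi$ be the map $W\mapsto(G_j^TWG_j)_{j\ge2}$ on matrices of the form
$$W=\begin{bmatrix}0&B\\B^T&D\end{bmatrix},\qquad B\in\mathbb R^{d_1\times b}.$$
Block triangularity gives
$$\mathrm{Jac}\,\Phi_G=\det(G_1^TG_1)^{(d_1+1)/2}\ \mathrm{Jac}\,\Psi.\tag{12}$$
By (10) and (8), we must bound the mean of $\prod_{j\ge2}\psi_{d_j}$ over Gaussian matrices of this form.

The nonzero eigenvalues depend only on $(B^TB,D)$. By the Wishart density, we may replace $B$ by a $b\times b$ matrix $\tilde B$ with the same entry law, weighted by $|\det\tilde B|^\nu/\mathbb E|\det\tilde B|^\nu$. Since
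$$\mathbb E\log|\det\tilde B|=\tfrac12\sum_{i\le b}\mathbb E\log(\chi_i^2/2n)\ge-Cn,$$
Jensen's inequality bounds the denominator below by $e^{-Cn^2}$.

The resulting $2b\times2b$ matrix $\tilde W$ has $|\det\tilde W|=|\det\tilde B|^2$. Also $|w_i|\le u_ie^{w_i^2/4}$. The mean in question is therefore at most $e^{Cn^2}\mathbb E\phi(\tilde W)$, where
$$\phi(W)=e^{n\|W\|_F^2/8}\prod_{i\le2b}u_i^{\nu/2}\prod_{j\ge2}\psi_{d_j}(W).$$

Fill the zero corner of $\tilde W$ with an independent GOE block $W_{11}$, obtaining a GOE matrix $W$. By scaling, $\mathbb P(\|W_{11}\|\le\delta)\ge e^{-Cn^2}\delta^{\binom{b+1}2}$. On this event each $u_i$ changes by a factor of at most $2$. Thus
$$\mathbb E\phi(\tilde W)\le e^{Cn^2}\delta^{-\binom{b+1}2}\,\mathbb E\big[\phi(W)\mathbf 1_{\|W_{11}\|\le\delta}\big].$$
By rotation invariance, we may replace the corner by the compression of $W$ to the span of an independent $2b\times b$ Gaussian matrix $G'$. If that compression has norm at most $\delta$ and $\|G'\|\le3$, then $\|G'^TWG'\|_F^2\le81n\delta^2$. The right side is therefore at most $e^{Cn^2}\mathbb E[\phi(W)\varrho_b(W)]$. One more use of (8) gives (11).

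In both cases, (5) implies
$$m'\ge\kappa n,\qquad2d_j'\le m',\qquad\sum_jd_j'^2\le m'^2+\nu m'-\kappa n^2.\tag{13}$$

### B.3. Evaluating the integral

The eigenvalues of $W$, ordered by modulus, have density at most $e^{Cn^2}e^{-n|w|^2/4}\prod_iu_i^{m'-i}$. Set $u_0=1$. The expectation on the right of (11) is then at most
$$e^{Cn^2}\int\prod_{r=0}^{m'-1}\Big(\frac{u_{r+1}}{u_r}\Big)^{\alpha_r}\prod_i\frac{e^{-nw_i^2/8}\,dw_i}{u_i},\tag{14}$$
where the integral is over the ordered region and
$$\alpha_r=\sum_{i>r}\Big(m'-i+1+\frac\nu2-\frac12\sum_j\big(d_j'+1-\lceil i/2\rceil\big)_+\Big).$$
With $v=m'-r$ and $v_j=(2d_j'-r)_+$, this reads
$$2\alpha_r=v(v+1)+\nu v-\sum_j\big\lfloor(v_j+1)^2/4\big\rfloor.$$

We claim that every $\alpha_r\ge-1/2$ for large $n$. By (13), $v_j\le2d_j'v/m'\le v$. Consequently
$$\sum_jv_j\le2v/\kappa,\qquad\sum_jv_j^2/4\le v^2+\nu v-\kappa v^2.$$
Since $\lfloor(v_j+1)^2/4\rfloor\le v_j^2/4+v_j$, we get $2\alpha_r\ge\kappa v^2-2v/\kappa$. This is nonnegative for $v\ge2/\kappa^2$.

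Now let $v<2/\kappa^2$. If at most three $v_j$ are nonzero, then
$$2\alpha_r\ge v(v+1)-\tfrac34(v+1)^2\ge-1.$$
Otherwise four groups have $2d_j'>m'-v$, and (13) forces $\nu\ge\kappa n-2v$. The sum subtracted in $2\alpha_r$ is bounded in terms of $\kappa$ alone, so $\alpha_r\ge0$ for large $n$. This proves the claim.

All ratios $u_{r+1}/u_r$ are at most one. The first product in (14) is thus at most $u_{m'}^{-1/2}\le\delta^{-1/2}$. Each remaining one-dimensional integral is at most $C\mathsf L$. Hence
$$\mathbb E\det(\Psi\Psi^*+\delta^2I)^{-1/2}\le e^{Cn^2}\mathsf L^{2n}\delta^{-1/2}.$$

If $\|G\|\le3$, then $\|\Psi\|\le9$, and so $\det(\Psi\Psi^*+\delta^2I)\le(\mathrm{Jac}\,\Psi)^2+82^{n^2}\delta^2$. Markov's inequality and $\mathsf L^{2n}\le(Cn)^{2n}\delta^{-1/4}$ now give
$$\mathbb P(\mathrm{Jac}\,\Psi\le\delta,\ \|G\|\le3)\le e^{Cn^2}\delta^{1/4}.$$
This proves (9) in Case 1.

In Case 2, $\det(G_1^TG_1)$ is a product of independent variables $\chi_i^2/n$ with $b<i\le m$. Each has moment of order $-b/2$ at most $e^{Cn}$. So, for $x\le1$, the first factor in (12) is at most $x$ with probability at most $e^{Cn^2}x^{\kappa/2}$. If $\mathrm{Jac}\,\Phi_G\le\delta$, one of the two factors in (12) is at most $\sqrt\delta$. This gives (9). ∎
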